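# Virtual Points Are Complete for Subquadratic Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahalanobis metric learning is usually stated with one constraint per pair or triplet of examples. Virtual points replace these by linearly many constraints, at some cost in the margins. We determine this cost exactly and show that no other compact semidefinite formulation can reduce it. Fix a family of distance constraints and an inequality that the learned metric must satisfy. We prove a dichotomy. Either a constant number of virtual points and $\mathcal O(n)$ constraints enforce the inequality without excluding any feasible metric, or every semidefinite formulation that does so has size $\Omega(n^2/\log^2 n)$ on some sample of dimension $n^\delta$, for any fixed $\delta>0$. A semidefinite program of constant size decides which case holds. For must-link and cannot-link margins $\gamma_1<\gamma_{-1}$, the best margins available in the first case are $2\gamma_1$ and $\gamma_{-1}-\gamma_1$. As part of the proof, we obtain the optimal exponent in the lifting theorem of Lee, Raghavendra and Steurer.

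## 1 Introduction

Supervised metric learning looks for a geometry in which distances reflect labels. In the Mahalanobis setting one learns a positive semi-definite (PSD) matrix $\mathbf M=\mathbf L\mathbf L^T$ and compares two examples through $\|\mathbf L^T\mathbf x-\mathbf L^T\mathbf x'\|^2$. This quantity is linear in $\mathbf M$, so constraints on pairs or triplets lead to semidefinite programs. With $n$ examples, however, there are at least of order $n^2$ such constraints.

Perrot and Habrard [1] proposed to tie each example to a *virtual point*, which takes only $\mathcal O(n)$ constraints. They showed that their regression risk bounds a pairwise hinge risk, with margins set by the virtual points. This comparison goes in one direction only, and it leaves three questions open. How much of the original problem do virtual points preserve? How should they be selected? Could another device, with $n\log n$ or $n^{3/2}$ constraints, preserve more?

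We answer these questions for semidefinite formulations. A formulation may use any auxiliary variables and may depend arbitrarily on the sample. It must keep every metric that satisfies the original constraints, and every metric it keeps must satisfy a prescribed guarantee. We call it *subquadratic* if its size is $o(n^2/\log^2 n)$. Our main result is the following.

> Any guarantee that subquadratic formulations can give on all samples is already given by a constant number of virtual points and $\mathcal O(n)$ constraints.

This holds for constraints and guarantees on pairs, on triplets and on tuples of any fixed length. The virtual points that achieve it are weighted means of examples and solve a convex quadratic program. The lower bound holds in dimension $n^\delta$, so it applies to linear metric learning with far more examples than features as well as to kernel methods.

Section 2 reviews earlier work. Section 3 states the results and describes the selection of the virtual points. Section 4 computes the exact thresholds for the classical constraints, and Section 5 concludes. The proofs of the three theorems are in the supplementary material that follows the references.

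## 2 Related work

General accounts of metric learning are given in [2, 3]. The constraints we consider include the pair constraints of ITML [4] and the margin constraints on triplets of LMNN [5], imposed on all tuples with the relevant labels. Virtual points [1] are closely related to the proxies [6] and class centroids [7] of deep metric learning. These works bound a pair or triplet loss by a particular pointwise loss. Our result compares pointwise constraints with all semidefinite formulations at once.

Another way to reduce the number of constraints is to sample them. This controls the average loss up to an additive error [8, 9], and the sample complexity of learning from triplets with a margin is studied in [10]. Such results allow a small fraction of the tuples to be violated. We ask for a guarantee on every tuple.

The smallest size of a formulation with auxiliary variables is the subject of extension complexity. It is governed by factorizations of a slack matrix [11], which are PSD factorizations in the semidefinite case [12, 13]. Approximate formulations are treated in [14]. The closest earlier result to ours is the lifting theorem of Lee, Raghavendra and Steurer [15]. If a function can be written as a sum of squares only with polynomials of degree $k$ or more, their theorem gives a lower bound of order $(n/\log n)^{(k-1)/2}$, against an upper bound of order $n^k$. Our problem corresponds to $k=2$, where this lower bound is sublinear. Sharper bounds are known for symmetric formulations [16]. We obtain $(n/\log n)^k$ without symmetry. Our proof keeps the pseudo-density test and the degree reduction argument of [15]. It uses a different normalization and replaces their quantum entropy step by a comparison of moments.

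To reach low dimension we use random parity constraints, following Grigoriev [17] and Schoenebeck [18], with a truncated density in the style of pseudo-calibration [19]. We need a stronger positivity property than in these works, since our test polynomials can have unbounded degree in one block of variables.

On the constructive side, we use the standard diagonal convexification of a quadratic form [20]. For must-link constraints the construction reduces to Jung's theorem [21]. The conclusion that one simple relaxation is optimal for a whole class of problems is similar in spirit to Raghavendra's theorem for constraint satisfaction [22].

## 3 Contributions

We first define the setting and give the virtual point formulation. We then show that it is optimal and state the lifting theorem behind this fact. The last subsection explains how the virtual points are selected.

### 3.1 Virtual Point Formulations

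Let $\mathcal Y$ be a finite label set and let $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be a sample in $\mathbb R^d\times\mathcal Y$. We write $[t]=\{1,\dots,t\}$ and use $\oplus$ for orthogonal direct sums.

A *pattern* of arity $t\ge2$ consists of labels $a_1,\dots,a_t\in\mathcal Y$ and a function

$$g(\mathbf z_1,\dots,\mathbf z_t)=c_0+\sum_{u<u'}c_{uu'}\|\mathbf z_u-\mathbf z_{u'}\|^2=c_0+\sum_{u,u'}C_{uu'}\langle\mathbf z_u,\mathbf z_{u'}\rangle, \tag{1}$$

where the symmetric matrix $\mathbf C$ is obtained by expanding the squares. A family of labelled points *satisfies* the pattern if $g\ge0$ whenever each $\mathbf z_u$ is a point with label $a_u$. Repetitions are allowed. For instance, a must-link pattern is $\gamma_1-\|\mathbf z_1-\mathbf z_2\|^2$ with $a_1=a_2$.

The original constraints form a finite set $\mathcal H$ of patterns. Throughout the paper we assume that they hold strictly for some collapse of the classes: there are points $(\mathbf o_a)_{a\in\mathcal Y}$, one per label, on which every $h\in\mathcal H$ is positive. This is true for pair constraints with $\gamma_1>0$ and for triplet constraints.

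Let $\mathcal K_S(\mathcal H)$ be the set of matrices $\mathbf M=\mathbf L\mathbf L^T$ such that the points $\mathbf L^T\mathbf x_i$ satisfy every pattern of $\mathcal H$. The desired guarantee is one more pattern $g$.

**Definition 1.** *A set $\mathcal Q$ of matrices has size $s$ if*

$$\mathcal Q=\{\mathbf M:\ \exists\,\mathbf b,\ (\mathbf M,\mathbf b)\in\mathcal E,\ \mathcal A(\mathbf M,\mathbf b)\succeq0\}$$

*for an affine subspace $\mathcal E$ and an affine map $\mathcal A$ into the symmetric $s\times s$ matrices. It is a formulation of $(\mathcal H,g)$ on $S$ if $\mathcal K_S(\mathcal H)\subseteq\mathcal Q\subseteq\mathcal K_S(\{g\})$.*

Auxiliary variables and equalities are free, a linear inequality costs one, and sizes add under intersection. Linear and second order cone formulations are special cases. The first inclusion ensures that, whatever the regularizer, optimizing over $\mathcal Q$ gives a value at least as good as optimizing under the original constraints.

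We now define the number that decides the dichotomy. Given centers $\mathbf v_1,\dots,\mathbf v_t$ and radii $r_1,\dots,r_t\ge0$, *cloud* $u$ consists of the points $\mathbf v_u\oplus r_u\mathbf e_{u,j}$, $j\in\mathbb N$, with label $a_u$, where all the $\mathbf e_{u,j}$ are orthonormal. Two differently indexed points of clouds $u$ and $u'$, possibly with $u=u'$, are at squared distance

$$\Delta_{uu'}=\|\mathbf v_u-\mathbf v_{u'}\|^2+r_u^2+r_{u'}^2. \tag{2}$$

The centers and radii are *admissible* if the union of the clouds satisfies $\mathcal H$. Define

$$\operatorname{val}(\mathcal H,g)=\inf\big\{g(\mathbf v_1\oplus\mathbf w_1,\dots,\mathbf v_t\oplus\mathbf w_t):\ (\mathbf v_u,\|\mathbf w_u\|)_{u\in[t]}\text{ is admissible}\big\}. \tag{3}$$

Admissibility amounts to finitely many linear inequalities in the $\Delta_{uu'}$. Hence (3) is a semidefinite program in two $t\times t$ Gram matrices, and it does not depend on the sample. It models a formulation that knows the distance of each example to a center but has no control over the angles between the offsets $\mathbf w_u$.

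For virtual points $\mathbf v_1,\dots,\mathbf v_t$ and $\boldsymbol\lambda\in\mathbb R^t$, define the pointwise losses

$$l_u(\mathbf z)=\lambda_u\|\mathbf z-\mathbf v_u\|^2-2\Big\langle\mathbf z-\mathbf v_u,\sum_{u'}C_{uu'}\mathbf v_{u'}\Big\rangle .$$

**Theorem 1.** *If $\operatorname{val}(\mathcal H,g)\ge0$, there is a vector $\boldsymbol\lambda$, depending only on $(\mathcal H,g)$, such that $\mathbf C+\operatorname{diag}(\boldsymbol\lambda)\succeq0$ and the following holds. On every sample containing the labels $a_1,\dots,a_t$, the matrices $\mathbf L\mathbf L^T$ for which there exist virtual points $\mathbf v_u$ and reals $\theta_u$ with*

$$l_u(\mathbf L^T\mathbf x_i)\le\theta_u\quad(u\in[t],\ y_i=a_u),\qquad\sum_u\theta_u\le g(\mathbf v_1,\dots,\mathbf v_t) \tag{4}$$

*form a formulation of $(\mathcal H,g)$ of size at most $tn+d+t+1$.*

*Proof.* See Section 1 of the supplementary material. □

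Each constraint in (4) involves at most one example. Unlike in [1], the virtual points are variables and the number of columns of $\mathbf L$ is free.

The proof also shows that the last constraint of (4) implies, for arbitrary points,

$$[-g(\mathbf z_1,\dots,\mathbf z_t)]_+\le\sum_u\,[l_u(\mathbf z_u)-\theta_u]_+ .$$

Taking expectations bounds the hinge risk on tuples by pointwise risks, as in Theorem 3 of [1].

### 3.2 Theoretical Analysis

#### 3.2.1 Optimality of Virtual Points

Our main theorem is the converse of Theorem 1.

**Theorem 2.** *Suppose that $\operatorname{val}(\mathcal H,g)<0$ and let $\delta\in(0,1]$. There is $c>0$ such that, for all large $n$, there is a sample $S$ of $n$ unit vectors in dimension $d\le n^\delta$ on which every formulation of $(\mathcal H,g)$ has size at least*

$$c\,\frac{n^2}{\log^2n}.$$

*This remains true if $\mathcal Q$ only has to contain the matrices of $\mathcal K_S(\mathcal H)$ whose rank is at most a constant depending on $(\mathcal H,g,\delta)$.*

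*Proof.* See Section 2 of the supplementary material. □

The theorem also applies to surrogate losses. Suppose that a loss has an epigraph of size $s$, vanishes on $\mathcal K_S(\mathcal H)$, and dominates a positive multiple of the empirical hinge loss of $g$. Its zero sublevel set, intersected with the PSD cone, is then a formulation of size at most $s+d$.

**Kernelized case.** With a strictly positive definite kernel, such as the RBF kernel, distinct examples have linearly independent features. In this case *every* sample with large classes is hard. Suppose that its labels are those of $g$ and that each occurs at least $n'$ times. A label-preserving linear map $\mathbf P$ sends it onto the sample of size $n'$ given by Theorem 2. The preimage of a formulation under $\mathbf M\mapsto\mathbf P^T\mathbf M\mathbf P$, intersected with the PSD cone, is a formulation on that sample. The size is therefore $\Omega(n'^2/\log^2n')$.

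#### 3.2.2 Link with Sums of Squares

Theorem 2 rests on a general lower bound for PSD factorizations. Let $\xi$ be uniform on $\{\pm1\}^I$, where $I$ is finite, and write $\chi_U(\xi)=\prod_{i\in U}\xi_i$. Let $\sigma$ be uniform on a finite set and independent of $\xi$.

**Theorem 3.** *Let $\varepsilon\in(0,1]$. For each $\sigma$, let $f_\sigma:\{\pm1\}^I\to[0,1]$, let $D_\sigma:\{\pm1\}^I\to[-1,1]$ have degree at most $d_0$, and let $\mathcal C_\sigma$ be a family of subsets of $I$. Assume that*

$$\mathbb E_\xi[D_\sigma f_\sigma]\le-\varepsilon,\qquad\mathbb E_\xi[D_\sigma p^2]\ge0\ \text{ for all }p\in\operatorname{span}\{\chi_U:U\in\mathcal C_\sigma\}.$$

*Put $\pi(\ell)=\max_{|U|\le\ell}\Pr_\sigma[U\notin\mathcal C_\sigma]$. If $f_\sigma(\xi)=\operatorname{tr}(\mathbf A_\sigma\mathbf B_\xi)$ for PSD matrices of order $s$, then*

$$s\cdot\pi\big(d_0\lceil4\varepsilon^{-1}\ln(s+1)\rceil\big)\ge\frac{\varepsilon^2}{128}.$$

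*Proof.* See Section 3 of the supplementary material. □

The least order of such a factorization is the *PSD rank* of the matrix $(f_\sigma(\xi))$. Theorem 3 closes the gap between the exponents in [15].

**Corollary 1.** *Let $f:\{\pm1\}^t\to[0,1]$ be nonconstant, and let $k$ be the least integer such that $f$ is a sum of squares of polynomials of degree at most $k$. The matrix $(f(\xi_\sigma))$, indexed by the $t$-subsets $\sigma$ of $[n]$ and by $\xi\in\{\pm1\}^n$, has PSD rank $\Omega((n/\log n)^k)$ and $\mathcal O(n^k)$.*

*Proof.* For the upper bound, which is known [15], take for $\mathbf B_\xi$ the outer product of the vector $(\chi_U(\xi))_{|U|\le k}$ with itself.

For the lower bound, the sums of squares of polynomials of degree less than $k$ form a closed cone that does not contain $f$. Separation gives a function $D$ with $|D|\le1$, $\mathbb E[Df]<0$ and $\mathbb E[Dp^2]\ge0$ whenever $\deg p<k$. Apply Theorem 3 with $D_\sigma=D(\xi_\sigma)$ and $\mathcal C_\sigma=\{U:|U\cap\sigma|<k\}$. Positivity follows by conditioning on the variables outside $\sigma$, and $\pi(\ell)\le(t\ell/n)^k$. By the upper bound, $\ln(s+1)=\mathcal O(\log n)$. □

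### 3.3 Virtual Points Selection

The virtual points can be learned together with $\mathbf M$ by solving (4). They also have an explicit description. Fix $\mathbf L$ and let $\mu_u$ be a probability distribution on the images of the examples with label $a_u$, with mean $\mathbf v_u$ and variance $r_u^2$. Consider

$$\min_{\mu_1,\dots,\mu_t}\ g(\mathbf v_1,\dots,\mathbf v_t)-\sum_u\lambda_ur_u^2. \tag{5}$$

Since $r_u^2=\mathbb E_{\mu_u}\|\mathbf z\|^2-\|\mathbf v_u\|^2$ and $\mathbf C+\operatorname{diag}(\boldsymbol\lambda)\succeq0$, this is a convex quadratic program. The proof of Theorem 1 shows that its optimal means are valid virtual points for every feasible metric.

For a must-link guarantee and $\boldsymbol\lambda=(2,2)$, Problem 5 is the dual of the smallest enclosing ball problem. For a cannot-link guarantee and $\boldsymbol\lambda=\mathbf 0$, it finds the closest points of the convex hulls of the two classes.

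## 4 Application to classical constraints

The *pair constraints* ask for squared distances at most $\gamma_1$ within classes and at least $\gamma_{-1}$ between classes, where $0<\gamma_1<\gamma_{-1}$. The *triplet constraints* ask that $d_{13}^2-d_{12}^2\ge1$. Here and below, $d_{uu'}=\|\mathbf z_u-\mathbf z_{u'}\|$ and $a_1=a_2\ne a_3$.

**Corollary 2.** *For a fixed label set, each guarantee of Table 1 has formulations of size $\mathcal O(n+d)$ under the stated condition. Otherwise it requires size $\Omega(n^2/\log^2n)$ on some samples of dimension at most $n^\delta$.*

Table 1: Exact thresholds for formulations of linear size.

| Constraints $\mathcal H$ | Guarantee $g$ | $\operatorname{val}(\mathcal H,g)$ | Linear size if and only if |
|---|---|---|---|
| Pairs | $d_{12}^2\le\gamma$ | $\gamma-2\gamma_1$ | $\gamma\ge2\gamma_1$ |
| Pairs | $d_{13}^2\ge\gamma$ | $\gamma_{-1}-\gamma_1-\gamma$ | $\gamma\le\gamma_{-1}-\gamma_1$ |
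| Pairs | $d_{13}^2-d_{12}^2\ge\gamma$ | $\gamma_{-1}-3\gamma_1-\gamma$ | $\gamma\le\gamma_{-1}-3\gamma_1$ |
| Triplets | $d_{13}^2-d_{12}^2\ge\gamma$ | $-\infty$ | never |

*Proof.* By Theorems 1 and 2, it suffices to compute the values. In (3) we have $d_{uu'}^2=\Delta_{uu'}-2\langle\mathbf w_u,\mathbf w_{u'}\rangle$.

Under the pair constraints, $2r_u^2=\Delta_{uu}\le\gamma_1$, so $|2\langle\mathbf w_u,\mathbf w_{u'}\rangle|\le\gamma_1$. Hence $d_{12}^2\le2\gamma_1$ and $d_{13}^2\ge\gamma_{-1}-\gamma_1$. Both bounds are attained by the admissible choice

$$\mathbf v_1=\mathbf v_2,\quad\|\mathbf v_1-\mathbf v_3\|^2=\gamma_{-1}-\gamma_1,\quad\mathbf w_1=-\mathbf w_2=\mathbf w_3,\quad\|\mathbf w_1\|^2=\gamma_1/2.$$

Under the triplet constraints, the same configuration with $\|\mathbf v_1-\mathbf v_3\|=1$ is admissible for every value $r$ of $\|\mathbf w_1\|$. It gives $d_{13}^2-d_{12}^2=1-4r^2$. □

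The pair constraints have an exact formulation of size $\mathcal O(n^2+d)$. So do the triplet constraints, by introducing one threshold variable per example. Whenever the guarantee follows from the constraints, our lower bound is therefore tight up to the factor $\log^2n$.

The third row concerns nearest neighbor classification. Subquadratic formulations can guarantee a positive margin against all impostors exactly when $\gamma_{-1}>3\gamma_1$.

The first row also separates virtual points from the selection of a subset of constraints. With linearly independent examples, dropping a single must-link constraint allows a squared distance of $4\gamma_1$. To see this, collapse the rest of the class to one point, place the two examples on opposite sides of it at distance $\sqrt{\gamma_1}$, and collapse the other classes far away.

## 5 Conclusion

We have shown that virtual points give every guarantee that subquadratic semidefinite formulations of metric learning can give. A program of constant size identifies these guarantees, and a convex quadratic program selects the virtual points. Any stronger guarantee costs almost as much as writing one constraint per pair.

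The lower bound is asymptotic, and it concerns the size of formulations that keep all feasible metrics. It does not restrict active set methods, non-convex methods or guarantees that hold only on average. It remains open whether the factor $\log^2n$ can be removed, whether the dimension can be made polylogarithmic, and what happens when the number of classes grows with $n$.

---

# Supplementary Material

The three sections below prove Theorems 1, 2 and 3. The proof of Theorem 2 uses Theorem 3, whose proof is independent of the rest. We abbreviate $g(\mathbf v_1,\dots,\mathbf v_t)$ by $g(\mathbf v)$.

## 1 Proof of Theorem 1

We first obtain $\boldsymbol\lambda$ by duality. We then check the two inclusions of Definition 1 and count the size.

**Lemma 1.** *If $\operatorname{val}(\mathcal H,g)\ge0$, there is $\boldsymbol\lambda$ such that $\mathbf C+\operatorname{diag}(\boldsymbol\lambda)\succeq0$ and $g(\mathbf v)\ge\sum_u\lambda_ur_u^2$ for all admissible centers and radii.*

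*Proof.* Let $\mathcal F$ be the set of pairs formed by the Gram matrix $\mathbf G$ of admissible centers and the vector $\mathbf r^2$ of their squared radii. It is convex by (2). For $\mathbf b\in\mathbb R^t$, let

$$\varphi(\mathbf b)=\inf\{c_0+\langle\mathbf C,\mathbf G+\mathbf W\rangle:\ (\mathbf G,\mathbf r^2)\in\mathcal F,\ \mathbf W\succeq0,\ \operatorname{diag}(\mathbf W)-\mathbf r^2=\mathbf b\}.$$

This function is convex and $\varphi(\mathbf 0)=\operatorname{val}(\mathcal H,g)\ge0$. The centers $\mathbf o_{a_u}$ with small positive radii are admissible, so $\varphi<+\infty$ near $\mathbf 0$. Hence $\varphi$ has a subgradient $-\boldsymbol\lambda$ at $\mathbf 0$. This gives

$$c_0+\langle\mathbf C,\mathbf G\rangle-\langle\boldsymbol\lambda,\mathbf r^2\rangle+\langle\mathbf C+\operatorname{diag}(\boldsymbol\lambda),\mathbf W\rangle\ge0$$

for all $(\mathbf G,\mathbf r^2)\in\mathcal F$ and all $\mathbf W\succeq0$. Scaling $\mathbf W$ proves the first claim. Taking $\mathbf W=\mathbf 0$ proves the second. □

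*Proof of Theorem 1.* Expanding (1) around the virtual points gives

$$g(\mathbf z)=g(\mathbf v)-\sum_ul_u(\mathbf z_u)+\sum_{u,u'}\big(\mathbf C+\operatorname{diag}(\boldsymbol\lambda)\big)_{uu'}\langle\mathbf z_u-\mathbf v_u,\mathbf z_{u'}-\mathbf v_{u'}\rangle .$$

The last sum is nonnegative. If $\sum_u\theta_u\le g(\mathbf v)$, we obtain $g(\mathbf z)\ge\sum_u(\theta_u-l_u(\mathbf z_u))$. Thus (4) implies the guarantee. The hinge inequality of Section 3.1 also follows.

Conversely, let $\mathbf L\mathbf L^T\in\mathcal K_S(\mathcal H)$. Take a minimizer $(\mu_u)$ of Problem 5, with means $\mathbf v_u$ and variances $r_u^2$. Draw independent points $\mathbf Z_{u,j}\sim\mu_u$ for $u\in[t]$ and $j\in\mathbb N$. They satisfy $\mathcal H$, because repetitions are allowed. Moreover, $\mathbb E\|\mathbf Z_{u,j}-\mathbf Z_{u',j'}\|^2=\Delta_{uu'}$ when $(u,j)\ne(u',j')$. Taking expectations in each constraint shows that the means and radii are admissible. By Lemma 1, the numbers $\theta_u=\lambda_ur_u^2$ satisfy $\sum_u\theta_u\le g(\mathbf v)$.

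Let $\mathbf z=\mathbf L^T\mathbf x_i$ with $y_i=a_u$. Mix $\mu_u$ with a point mass at $\mathbf z$ of weight $\tau$. The mean becomes $\mathbf v_u+\tau(\mathbf z-\mathbf v_u)$ and the variance becomes $(1-\tau)r_u^2+\tau(1-\tau)\|\mathbf z-\mathbf v_u\|^2$. The derivative of the objective of Problem 5 at $\tau=0$ is therefore $\theta_u-l_u(\mathbf z)$. It is nonnegative by optimality, so (4) holds.

Finally, the Gram matrix of the $d$ rows of $\mathbf L$ and the $t$ virtual points ranges over all PSD matrices of order $d+t$. Its upper left block is $\mathbf M$. The at most $tn+1$ inequalities of (4) are linear in this matrix and in the $\theta_u$. □

## 2 Proof of Theorem 2

We construct a sample and a family of feasible metrics under which the examples behave like the clouds of Section 3.1. The offsets of different clouds are nearly orthogonal under each of these metrics. A signed density, which small formulations cannot rule out, nevertheless gives them the angles that make (3) negative.

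### 2.1 From Formulations to Factorizations

The first lemma is standard [12, 13]. We include its short proof.

**Lemma 2.** *Let $\mathcal Q$ have size $s$, let $\mathbf M_\xi\in\mathcal Q$, and let $g_\sigma$ be affine functions that are nonnegative on $\mathcal Q$. Then $g_\sigma(\mathbf M_\xi)=\operatorname{tr}(\mathbf A_\sigma\mathbf B_\xi)$ for PSD matrices of order $s+1$.*

*Proof.* Choose a feasible point $(\mathbf M,\mathbf b)$ at which $\mathcal A$ has maximal rank, and let $\mathcal R$ be its range there. At every feasible point the range of $\mathcal A$ lies in $\mathcal R$, since otherwise the midpoint would have larger rank. Add this linear condition to $\mathcal E$, and let $\mathcal A'$ be the restriction of $\mathcal A$ to $\mathcal R$.

The feasible set is now described by the strictly feasible constraint $\mathcal A'\succeq0$. Conic duality gives $\mathbf Y_\sigma\succeq0$ and $c_\sigma\ge0$ such that $g_\sigma=\operatorname{tr}(\mathbf Y_\sigma\mathcal A')+c_\sigma$ on $\mathcal E$. Take $\mathbf A_\sigma=\mathbf Y_\sigma\oplus c_\sigma$ and $\mathbf B_\xi=\mathcal A'(\mathbf M_\xi,\mathbf b_\xi)\oplus1$, where $(\mathbf M_\xi,\mathbf b_\xi)$ is feasible, and pad with zeros if necessary. □

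### 2.2 A Signed Density

**Lemma 3.** *Fix $t\ge2$, $k\ge1$, an even integer $q\ge4$ and $\kappa\in(0,1)$. There exist integers $T,m$, positions $j_{e,1},\dots,j_{e,q}\in[T]$ and signs $\omega_{u,e}$ for $e\in[m]$ and $u\in[t]$, and a function $D$ of $t$ strings $\zeta^1,\dots,\zeta^t\in\{\pm1\}^T$, with the following properties. Define the unit vectors*

$$\Phi_u(\zeta)=m^{-1/2}\big(\omega_{u,e}\,\zeta_{j_{e,1}}\cdots\zeta_{j_{e,q}}\big)_{e\in[m]},$$

*and take expectations over independent uniform strings.*

*(a) For all $\zeta,\zeta'$ and all $u\ne u'$,*

$$|\langle\Phi_u(\zeta),\Phi_{u'}(\zeta')\rangle|\le\kappa,\qquad\big|\langle\Phi_u(\zeta),\Phi_u(\zeta')\rangle-(\langle\zeta,\zeta'\rangle/T)^q\big|\le\kappa .$$

*(b) $\mathbb E[D]=1$, and $\mathbb E[D\,\langle\Phi_u(\zeta^u),\Phi_{u'}(\zeta^{u'})\rangle]\in[1-\kappa,1]$ for all $u\ne u'$.*

*(c) $\mathbb E[Dp^2]\ge0$ whenever each monomial of $p$ has degree at least $k$ in at most one of the $t$ strings.*

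*Proof.* Let $T$ be large and $m=\lceil2/\kappa^2\rceil T$. Choose all positions and signs independently and uniformly.

**Step 1: property (a).** Each inner product in (a) depends only on the coordinatewise product of $\zeta$ and $\zeta'$. It is an average of $m$ independent signs, with mean $0$ in the first case and $(\langle\zeta,\zeta'\rangle/T)^q$ in the second. By Hoeffding's inequality, (a) fails with probability at most $2t^22^T\exp(-m\kappa^2/2)$. This tends to $0$ as $T$ grows.

**Step 2: expansion.** Consider $i\le T/q$ indices $e$ and their $qi$ positions. Call a position a repeat if it equals an earlier one. More than $3i/2$ repeats occur with probability at most $2^{qi}(qi/T)^{3i/2}$.

There are at most $(3m/i)^i$ choices of the indices. The union bound is thus at most $(K\sqrt{i/T})^i$, where $K$ depends only on $q$ and $\kappa$. Choose $\alpha\in(0,1/q]$ with $K\sqrt\alpha\le1/4$. The sum over $1\le i\le\alpha T$ is then at most $1/3$.

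With at most $3i/2$ repeats, at least $qi-3i\ge i$ values occur exactly once. We fix a choice that satisfies (a) and has this property for all sets of at most $\alpha T$ indices.

For $W\subseteq[t]\times[m]$, write

$$\prod_{(u,e)\in W}\omega_{u,e}\,\zeta^u_{j_{e,1}}\cdots\zeta^u_{j_{e,q}}=\omega_W\,\chi_{\partial W},\qquad\omega_W\in\{\pm1\},\quad\partial W\subseteq[t]\times[T].$$

Then $\omega_{W\triangle W'}=\omega_W\omega_{W'}$ and $\partial(W\triangle W')=\partial W\triangle\partial W'$. A subscript $u$ on a set denotes its slice with first coordinate $u$. Expansion gives

$$|W|\le\alpha T\ \Longrightarrow\ |(\partial W)_u|\ge|W_u|\ \text{ for all }u. \tag{6}$$

In particular, such a set is empty if $\partial W$ is empty.

**Step 3: the density.** Call $W$ *even* if each $e$ belongs to an even number of its slices. Even sets are closed under symmetric difference. Let $J=\lfloor\alpha T/(5t)\rfloor$ and $\rho=1-\kappa/4$, and assume that $T$ is large enough for $J\ge4tk$. Define

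$$D_0=\sum_{W\text{ even},\ |W|\le J}\rho^{|W|}\,\omega_W\,\chi_{\partial W}.$$

By (6), the sets $\partial W$ in this sum are distinct. The term $W=\emptyset$ gives $\mathbb E[D_0]=1$. The terms $W=\{(u,e),(u',e)\}$ give $\mathbb E[D_0\langle\Phi_u(\zeta^u),\Phi_{u'}(\zeta^{u'})\rangle]=\rho^2$ for $u\ne u'$.

**Step 4: approximate positivity.** Say that $U\subseteq[t]\times[T]$ has *type* $b$ if $|U_u|<k$ for all $u\ne b$. The monomials allowed in (c) are those of the sets that have a type. Assign one type to each such set.

Suppose that $U$ and $U'$ have the same type $b$, and that $U\triangle U'=\partial W$ with $W$ even and $|W|\le\alpha T$. By (6), $|W_u|<2k$ for all $u\ne b$. Since $W$ is even, $W_b$ is the symmetric difference of the other slices. Hence

$$|W|\le4tk. \tag{7}$$

Join two typed sets by an edge when their symmetric difference is $\partial W$ for an even $W$ with $|W|\le J$. The matrix $(\mathbb E[D_0\chi_U\chi_{U'}])_{U,U'}$, indexed by the typed sets, is block diagonal along the connected components of this graph.

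Each component has diameter less than $2t$. Indeed, among $2t+1$ consecutive vertices of a path, two non-consecutive ones have the same type. Their difference is $\partial W$ for an even $W$ with $|W|\le2tJ\le\alpha T$. By (7) they are adjacent, so the path is not a shortest one.

Fix a component and a vertex $U^0$ in it. For each of its vertices $U$, choose an even set $W(U)$ with $|W(U)|\le2tJ$ and $U\triangle U^0=\partial W(U)$. Put $W(U,U')=W(U)\triangle W(U')$.

If $U\triangle U'=\partial W$ with $|W|\le J$, then $W\triangle W(U,U')$ has size at most $5tJ\le\alpha T$ and its image under $\partial$ is empty. So $W=W(U,U')$. It follows that

$$\mathbb E[D_0\chi_U\chi_{U'}]=\omega_{W(U)}\,\omega_{W(U')}\,\rho^{|W(U,U')|}\,\mathbf 1\{|W(U,U')|\le J\}.$$

Without the indicator this matrix is PSD, because the kernel $\rho^{|W\triangle W'|}$ is a tensor power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. The indicator changes each entry by at most $\rho^J$.

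By (7), two vertices of the same type satisfy $|W(U,U')|\le4tk$. The component therefore has at most $t(tm+1)^{4tk}$ vertices. Its smallest eigenvalue is at least $-\tau$, where

$$\tau=t(tm+1)^{4tk}\rho^J .$$

Since $m$ and $J$ grow linearly in $T$, the number $\tau$ tends to $0$.

**Step 5: conclusion.** Let $D=(D_0+\tau)/(1+\tau)$. Adding the constant $\tau$ adds $\tau\mathbf I$ to the matrix of Step 4, which proves (c). We have $\mathbb E[D]=1$. By (6), every coordinate of $\Phi_u(\zeta^u)$ has mean zero, so the second expectation in (b) equals $\rho^2/(1+\tau)$. This lies in $[1-\kappa,1]$ for large $T$. □

### 2.3 The Hard Sample

*Proof of Theorem 2.* All constants below depend only on $\mathcal H$, $g$ and $\delta$.

**Step 1: parameters.** Choose admissible $(\mathbf v_u,\|\mathbf w_u\|)$ with $g(\mathbf v\oplus\mathbf w)<0$. For a small $\tau>0$, replace $\mathbf v_u$ by $\sqrt{1-\tau}\,\mathbf v_u\oplus\sqrt\tau\,\mathbf o_{a_u}$ and $\mathbf w_u$ by $\sqrt{1-\tau}\,\mathbf w_u$. Each value of a pattern is replaced by its convex combination with the value on the points $\mathbf o_a$. So there is $\beta>0$ such that

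$$h\ge\beta\ \text{ on the clouds for all }h\in\mathcal H,\qquad g(\mathbf v\oplus\mathbf w)\le-2\beta. \tag{8}$$

Let $r=\max_u\|\mathbf w_u\|$, and let $\Lambda$ bound $\sum_{u<u'}|c_{uu'}|$ over the patterns of $\mathcal H\cup\{g\}$. Choose $\kappa\in(0,1)$ with $4\Lambda r^2\kappa\le\beta$, an even integer $q\ge\max(4,2/\kappa)$, and $k=\lceil4(q+1)/\delta\rceil$. Apply Lemma 3.

Let $G$ be a constant bounding $|g|$ on all tuples $(\mathbf v_u\oplus\mathbf w'_u)_u$ with $\|\mathbf w'_u\|\le r$. Set

$$\varepsilon=\frac{\beta}{G\|D\|_\infty},\qquad\ell=tT\lceil4\varepsilon^{-1}\ln(n^2+1)\rceil,\qquad N=\lfloor n^{\delta/(q+1)}\rfloor,\qquad n_0=\lfloor n/t\rfloor .$$

Here $\varepsilon\in(0,1]$ is a constant and $\ell=\mathcal O(\log n)$.

**Step 2: a spread family of words.** Say that a word $\nu:[T]\to[N]$ is *heavy* for $V\subseteq[T]\times[N]$ if $(j,\nu(j))\in V$ for at least $k$ values of $j$. We claim that there are words $\nu_1,\dots,\nu_{n_0}$ such that

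$$\text{for every }V\text{ with }|V|\le\ell,\text{ fewer than }\ell\text{ of the words are heavy for }V. \tag{9}$$

Choose them independently and uniformly. For large $n$, a word is heavy for a given $V$ with probability at most $(\ell/N)^k\le n^{-3}$. There are at most $(TN+1)^\ell\le n^\ell$ sets $V$ and at most $n^\ell$ choices of $\ell$ words. So (9) fails with probability at most $n^{-\ell}<1$.

**Step 3: the sample and the metrics.** Index the features by $[t]\times[m]\times[N]^q$, so that $d=tmN^q\le n^\delta$ for large $n$. For $u\in[t]$ and $i\in[n_0]$, the example $\mathbf x_{u,i}$ has label $a_u$. For each $e\in[m]$ it has the entry $m^{-1/2}$ at the feature

$$\big(u,\ e,\ \nu_i(j_{e,1}),\dots,\nu_i(j_{e,q})\big),$$

and its other entries are zero. We call $u$ its *group*. Duplicate fewer than $t$ examples to obtain exactly $n$.

Let $I=[t]\times[T]\times[N]$. For $\xi\in\{\pm1\}^I$, let $\mathbf L_\xi^T$ send the basis vector of the feature $(u,e,b_1,\dots,b_q)$ to

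$$m^{-1/2}\mathbf v_u\ \oplus\ \Big(\omega_{u,e}\prod_{l=1}^q\xi_{u,j_{e,l},b_l}\Big)\,\mathbf f_e\otimes\mathbf w_u,$$

where $(\mathbf f_e)$ is the standard basis of $\mathbb R^m$. The matrix $\mathbf M_\xi=\mathbf L_\xi\mathbf L_\xi^T$ has rank at most the constant $t(m+1)$.

Associate with each example the string $\zeta^{u,i}=(\xi_{u,j,\nu_i(j)})_{j\in[T]}$. Then $\mathbf L_\xi^T\mathbf x_{u,i}=\mathbf v_u\oplus(\Phi_u(\zeta^{u,i})\otimes\mathbf w_u)$, and so

$$\|\mathbf L_\xi^T(\mathbf x_{u,i}-\mathbf x_{u',i'})\|^2=\Delta_{uu'}-2\langle\mathbf w_u,\mathbf w_{u'}\rangle\,\langle\Phi_u(\zeta^{u,i}),\Phi_{u'}(\zeta^{u',i'})\rangle. \tag{10}$$

**Step 4: every $\mathbf M_\xi$ is feasible.** Fix $\xi$. We compare (10) with a random map from the examples to the clouds. Draw $2q$ independent uniform positions in $[T]$. Two examples *collide* if they are in the same group and their strings, restricted to these positions, are equal or opposite. This is an equivalence relation. Send the different equivalence classes of group $u$ to differently indexed points of cloud $u$.

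The expected squared distance between the images of two examples is $\Delta_{uu'}-2\langle\mathbf w_u,\mathbf w_{u'}\rangle P$, where $P$ is their collision probability. By (8), every $h\in\mathcal H$ is at least $\beta$ when evaluated on these expected squared distances.

For different groups, $P=0$. Within a group, let $\eta$ be the fraction of positions where the two strings differ. Then $P=(1-\eta)^{2q}+\eta^{2q}$, and we claim that $|P-(1-2\eta)^q|\le2/q$. Since $q$ is even, we may assume $\eta\le1/2$. Then $\eta^{2q}\le1/q$ and

$$0\le(1-\eta)^{2q}-(1-2\eta)^q\le q\eta^2(1-\eta)^{2q-2}\le1/q,$$

where the last step uses $q\eta(1-\eta)^{q-1}\le1$. This proves the claim.

By Lemma 3(a), $P$ is in all cases within $2\kappa$ of the last inner product in (10). Each squared distance under $\mathbf M_\xi$ is thus within $4r^2\kappa$ of the expected one. Every $h\in\mathcal H$ is therefore at least $\beta-4\Lambda r^2\kappa\ge0$ under $\mathbf M_\xi$. Hence $\mathbf M_\xi\in\mathcal K_S(\mathcal H)$.

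**Step 5: the lower bound.** Let $\mathcal Q\subseteq\mathcal K_S(\{g\})$ have size $s$ and contain every $\mathbf M_\xi$. We may assume $s+1\le n^2$. For $\sigma=(i_1,\dots,i_t)\in[n_0]^t$, put

$$f_\sigma(\xi)=\frac{g(\mathbf L_\xi^T\mathbf x_{1,i_1},\dots,\mathbf L_\xi^T\mathbf x_{t,i_t})}{G},\qquad D_\sigma(\xi)=\frac{D(\zeta^{1,i_1},\dots,\zeta^{t,i_t})}{\|D\|_\infty}.$$

The number $f_\sigma(\xi)$ is the value at $\mathbf M_\xi$ of an affine function that is nonnegative on $\mathcal Q$. So $f_\sigma(\xi)\in[0,1]$, and Lemma 2 gives a PSD factorization of order $s+1$.

The $t$ strings of $\sigma$ consist of $tT$ distinct coordinates of $\xi$. They are therefore independent and uniform, and $D_\sigma$ has degree at most $tT$. By (8), (10) and Lemma 3(b),

$$G\|D\|_\infty\,\mathbb E_\xi[D_\sigma f_\sigma]\le g(\mathbf v\oplus\mathbf w)+2\Lambda r^2\kappa\le-\beta .$$

Thus $\mathbb E_\xi[D_\sigma f_\sigma]\le-\varepsilon$.

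Let $\mathcal C_\sigma$ be the family of sets $U\subseteq I$ such that $\nu_{i_u}$ is heavy for the slice $U_u$ for at most one $u$. Take $p$ in the span of the corresponding monomials. Once the coordinates outside the $t$ strings are fixed, $p$ has the form required in Lemma 3(c). Hence $\mathbb E_\xi[D_\sigma p^2]\ge0$.

If $|U|\le\ell$, the event $U\notin\mathcal C_\sigma$ requires heavy words in two groups. The indices $i_u$ are independent, so (9) gives $\pi(\ell)\le t^2(\ell/n_0)^2$. Since $\pi$ is nondecreasing, Theorem 3 yields

$$s+1\ge\frac{\varepsilon^2\,n_0^2}{128\,t^2\ell^2}=\Omega\Big(\frac{n^2}{\log^2n}\Big).\qquad\square$$

## 3 Proof of Theorem 3

We build a random matrix from the factorization and bound its smallest eigenvalue in two ways.

**Step 1: normalization.** Let $\bar{\mathbf A}=\mathbb E_\sigma\mathbf A_\sigma$. Work on the range of $\bar{\mathbf A}$, which contains the range of every $\mathbf A_\sigma$. Replace $\mathbf A_\sigma$ by $\bar{\mathbf A}^{-1/2}\mathbf A_\sigma\bar{\mathbf A}^{-1/2}$ and $\mathbf B_\xi$ by $\bar{\mathbf A}^{1/2}\mathbf B_\xi\bar{\mathbf A}^{1/2}$. This preserves the factorization, and now

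$$\mathbb E_\sigma\mathbf A_\sigma=\mathbf I,\qquad\operatorname{tr}\mathbf B_\xi=\mathbb E_\sigma f_\sigma(\xi)\le1,\qquad\mathbb E_\sigma\operatorname{tr}\mathbf A_\sigma\le s .$$

Let $\mathbf A'_\sigma=\mathbf A_\sigma$ if $\operatorname{tr}\mathbf A_\sigma\le2s$, and $\mathbf A'_\sigma=\mathbf 0$ otherwise. By Markov's inequality the first case has probability at least $1/2$. Define

$$\mathbf F(\xi)=\mathbb E_\sigma[D_\sigma(\xi)\mathbf A'_\sigma],\qquad\mathbf H(\xi)=\mathbf I-\mathbf F(\xi).$$

The entries of $\mathbf H$ have degree at most $d_0$. Since $|D_\sigma|\le1$, we have $\mathbf H\succeq0$.

The first assumption of the theorem gives $\mathbb E_\xi\operatorname{tr}(\mathbf F\mathbf B_\xi)\le-\varepsilon/2$. On the other hand, $-\operatorname{tr}(\mathbf F\mathbf B_\xi)\le\max(\|\mathbf H\|,1)-1$, where $\|\mathbf H\|$ is the operator norm. Therefore

$$\mathbb E_\xi\max(\|\mathbf H\|,1)\ge1+\varepsilon/2. \tag{11}$$

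**Step 2: degree reduction.** Set $j=\lceil4\varepsilon^{-1}\ln(s+1)\rceil$, $\pi=\pi(d_0j)$ and $\eta=\sqrt{8s\pi}$. The next lemma adapts the degree reduction argument of [15].

**Lemma 4.** *Every vector-valued polynomial $\mathbf p(\xi)$ of degree at most $d_0j$ satisfies $\mathbb E_\xi[\mathbf p^T\mathbf F\mathbf p]\ge-\eta\,\mathbb E_\xi\|\mathbf p\|^2$.*

*Proof.* Write $\mathbf p=\sum_U\hat{\mathbf p}_U\chi_U$ and define the seminorm

$$|\mathbf p|_\sigma^2=\mathbb E_\xi[\mathbf p^T\mathbf A'_\sigma\mathbf p]=\sum_U\hat{\mathbf p}_U^T\mathbf A'_\sigma\hat{\mathbf p}_U .$$

For each $\sigma$, split $\mathbf p=\mathbf p'+\mathbf p''$, where $\mathbf p'$ collects the terms with $U\in\mathcal C_\sigma$. Then $|\mathbf p'|_\sigma\le|\mathbf p|_\sigma$.

The second assumption of the theorem, applied to each coordinate of $(\mathbf A'_\sigma)^{1/2}\mathbf p'$, gives $\mathbb E_\xi[D_\sigma\,\mathbf p'^T\mathbf A'_\sigma\mathbf p']\ge0$. Subtracting this quantity and using the Cauchy–Schwarz inequality, we get

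$$\mathbb E_\xi[D_\sigma\,\mathbf p^T\mathbf A'_\sigma\mathbf p]\ge\mathbb E_\xi[D_\sigma\,\mathbf p''^T\mathbf A'_\sigma(\mathbf p+\mathbf p')]\ge-2\,|\mathbf p''|_\sigma\,|\mathbf p|_\sigma .$$

Since $\mathbb E_\sigma\mathbf A'_\sigma\preceq\mathbf I$, we have $\mathbb E_\sigma|\mathbf p|_\sigma^2\le\mathbb E_\xi\|\mathbf p\|^2$. Since $\|\mathbf A'_\sigma\|\le2s$, we also have

$$\mathbb E_\sigma|\mathbf p''|_\sigma^2\le2s\sum_U\|\hat{\mathbf p}_U\|^2\Pr_\sigma[U\notin\mathcal C_\sigma]\le2s\pi\,\mathbb E_\xi\|\mathbf p\|^2 .$$

Averaging over $\sigma$ and applying the Cauchy–Schwarz inequality again proves the lemma. □

**Step 3: comparison of moments.** Let $m_i=\mathbb E_\xi\operatorname{tr}\mathbf H^i$. Applying Lemma 4 to each column of $\mathbf H^j$ gives

$$m_{2j+1}=m_{2j}-\mathbb E_\xi\operatorname{tr}(\mathbf H^j\mathbf F\mathbf H^j)\le(1+\eta)\,m_{2j}.$$

The matrix $\mathbf H$ has at most $s$ eigenvalues and they are nonnegative. Hölder's inequality therefore gives $m_{2j}\le s^{1/(2j+1)}\,m_{2j+1}^{2j/(2j+1)}$. Combining the two bounds, we obtain $m_{2j+1}\le s(1+\eta)^{2j+1}$. By Jensen's inequality,

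$$\mathbb E_\xi\max(\|\mathbf H\|,1)\le(1+m_{2j+1})^{\frac1{2j+1}}\le(1+\eta)(s+1)^{\frac1{2j+1}}\le\exp(\eta+\varepsilon/8).$$

Compare this with (11). For $\varepsilon\le1$ we have $\ln(1+\varepsilon/2)\ge3\varepsilon/8$, so $\eta\ge\varepsilon/4$. Since $\eta^2=8s\pi$, we conclude that $s\pi\ge\varepsilon^2/128$. □
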